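# Finding the Noise Level and Achieving Bayes MMSE Performance with a Deterministic Sensing Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Donoho and Reeves showed that a sparse signal observed directly in Gaussian noise can be estimated at the Bayes risk when the noise level is unknown. We treat compressed sensing itself, with proportional dimensions and any fixed matrix for which $\ell_1$ recovery is stable. The noise level can be estimated consistently, uniformly over all signals of linear sparsity, although the signal cannot. One decoder attains the Bayes MMSE of every exchangeable sparse prior of moderate energy, up to a vanishing increase in the noise. Both results follow from a dimension-free deconvolution theorem: the output of a fixed-depth Lipschitz network on a *clean* vector has a nearly unbiased Lipschitz estimator based on *one noisy* observation.**

## I. Introduction

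In compressed sensing we observe

$$Y=Ax+\sigma Z,\qquad Z\sim N(0,I_n), \tag{1}$$

where $A$ is a known $n\times p$ matrix, $x$ has $k$ nonzero entries, and $k,n,p$ are of the same order. Donoho and Reeves [1] studied the case $A=I$, the subproblem that Approximate Message Passing (AMP) produces when the sensing matrix is Gaussian. They identified $\sigma$ as the largest normal component of the marginal law of the data, and so reached the Bayes risk with neither $\sigma$ nor the prior given. For a fixed matrix with $p>n$ there is no such scalar reduction. We ask whether their conclusion survives.

We assume only that $\ell_1$ recovery is stable. For $\kappa\ge2$, let $\mathcal C_n(\kappa)$ consist of the pairs $(A,x)$ with $p\le\kappa n$, $\|A\|\le1$, $\|x\|_0\le(1-1/\kappa)n$, and

$$\|b-x\|\le\kappa\Big(\|A(b-x)\|+n^{-1/2}\big(\|b\|_1-\|x\|_1\big)_+\Big)\quad\text{for all } b\in\mathbf R^p. \tag{2}$$

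Unmarked norms are Euclidean or operator norms. The case $A=I$ is included. So, after rescaling, is every matrix of bounded norm with restricted isometry constant $\delta_{2k}\le0.6$, together with every $k$-sparse $x$ [2, Thms. 4.25 and 6.13]. More generally, (2) holds when $A$ is bounded below on the $\ell_1$ descent cone at $x$, the usual condition for stable recovery [3]. Indeed, if $d=(\|b\|_1-\|x\|_1)_+$, then $b-x-(d/k)\operatorname{sgn}(x)$ lies in the closure of that cone.

We construct an estimator $\hat\sigma_n$ and sequences $\delta_n,\alpha_n\to0$ with

$$\sup_{(A,x)\in\mathcal C_n(\kappa)}\ \sup_{\sigma>0}\ \Pr\big\{|\hat\sigma_n^2/\sigma^2-1|>\delta_n\big\}\le\alpha_n. \tag{3}$$

The signal may have any amplitude and may be chosen with knowledge of $A$.

To measure reconstruction of a random signal $X$, put

$$\mathrm{MMSE}(v)=n^{-1}E\big\|X-E\{X\mid AX+\sqrt v Z\}\big\|^2 .$$

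We also construct a single decoder $\hat x$ such that, for all $\sigma\le1$ and all exchangeable $X$ in the class with $\|X\|^2\le n\log n$,

$$n^{-1}E\|\hat x-X\|^2\le\mathrm{MMSE}(\sigma^2+\delta_n)+\delta_n. \tag{4}$$

The idea is as follows. Without noise, a bounded number of thresholding iterations would distinguish $Ax$ from any vector that still contains a normal component of given size. Theorem II.1 shows that the outcome of such a noiseless computation can be estimated from noisy data, however large the noise. We therefore remove more and more variance, and stop when what remains is sparse in the dictionary $A$.

The results are asymptotic. The constants in our proof grow like towers of exponentials, so $\delta_n$ decreases extremely slowly, and we do not determine the best rate. For fixed accuracy the noise level is computed in polynomial time. The decoder in (4) uses posterior means and is not claimed to be efficient.

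In Mathematical Statistics, the case $A=I$ is well understood: at linear sparsity with $k<n/2$, the optimal relative error for $\sigma^2$ has order $1/\log n$ [4], [5]. For general fixed designs, the available bounds have order $k\log p/n$ [6] or $\|x\|_1\sqrt{\log p}/(\sigma n)$ [7]. They do not vanish when a fixed fraction of the entries are as large as the noise. Consistency in that regime has been obtained by averaging over a Gaussian or rotationally invariant design [8]–[11]. Azriel [12] shows that this averaging is essential when there is no sparsity. We know of no earlier consistent estimator for general restricted isometries at linear sparsity. Recent empirical Bayes work [13], [14] allows general designs, and estimates the common law of independent coefficients. Statement (3) needs no randomness in either $A$ or $x$.

Our tools also have a history. For networks of depth one, Theorem II.1 is the familiar device of approximating a scalar function by one that has an unbiased estimator [15], [16]. Expanding around a pilot and estimating each Taylor term from independent copies of the data is described in [17]. The theory of smooth functionals [17], [18] needs the norm of the noise to be small on the scale of smoothness, whereas here that norm has order $\sqrt n$. Splitting a Gaussian observation by adding and subtracting noise is standard [17], [19]. The new step is an infinite chain of Taylor expansions, which produces a class of maps that can be composed repeatedly with dimension-free bounds.

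## II. Undoing the Noise: Case $\sigma^2$ known

Throughout, $Z,Z',Z_k,Z'_a$ are independent standard normal vectors in $\mathbf R^n$, and $P_sG(u)=EG(u+\sqrt sZ)$. We use Gaussian concentration [20, Thm. 5.6]. If $f$ is real and $K$-Lipschitz, then $\Pr\{|f(Z)-Ef(Z)|>Kt\}\le2e^{-t^2/2}$. Consequently $\|f(Z)-Ef(Z)\|_{L^q}\le2K\sqrt q$ for $q\ge1$.

### A. Deconvolution Theorem

A *network* of depth $L$, width $w$ and gain $B\ge1$ is a map $F=F^L:\mathbf R^n\to\mathbf R^w$ given by $F^0=0$ and

$$F^l(u)=g_l\big(W_lF^{l-1}(u)+C_lu+\beta_l\big),\qquad l=1,\dots,L.$$

Here $\|W_l\|,\|C_l\|\le B$, the biases $\beta_l$ are arbitrary, and $g_l$ applies a 1-Lipschitz scalar function to each coordinate. The function may vary with the coordinate.

**Theorem II.1.** *For all $L$, $B$, $s\ge0$ and $\eta>0$ there is a constant $K=K(L,B,s,\eta)$ with the following property. For every $n$, $w$ and every network $F$ of depth $L$ and gain $B$, there is a $K$-Lipschitz map $G:\mathbf R^n\to\mathbf R^w$ such that*

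$$\sup_{u\in\mathbf R^n}\|P_sG(u)-F(u)\|\le\eta\sqrt w .$$

Remarks

- By concentration, for every $u$ and every $\omega\in\mathbf R^w$, with probability at least $1-2e^{-t^2/2}$,

$$\big|\langle\omega,\,G(u+\sqrt sZ)-F(u)\rangle\big|\le\|\omega\|\big(\eta\sqrt w+K\sqrt s\,t\big). \tag{5}$$

  Thus the average output $w^{-1}\sum_iF_i(u)$ can be estimated consistently as $w\to\infty$, uniformly in $u$.
- An arbitrary perturbation $e$ of the data adds only $K\|e\|$ inside the parentheses. So (5) tolerates errors that are Gaussian only up to $o(\sqrt w)$ in norm.
- The map $G$ is given by an explicit formula and depends measurably on the biases. We may therefore use random biases and condition on them.

### B. Reversible Maps

Let $\Psi:[0,\infty)\to[1,\infty)$ be nondecreasing. Call $U:\mathbf R^n\to\mathbf R^w$ *$\Psi$-reversible* if for every $s\ge0$ there is a $\Psi(s)$-Lipschitz map $U_s$ with $P_sU_s=U$. Gaussian convolution is injective on Lipschitz maps, as one sees by taking Fourier transforms. Hence $U_s$ is unique and $P_{v-s}U_v=U_s$ for $v\ge s$. In particular each $U_s$ is smooth.

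Reversibility is preserved by affine operations. It is also preserved by coordinatewise nonlinearities, up to any desired accuracy.

**Lemma II.1.** *For every $\Psi$ and $\eta>0$ there is a $\Psi'$, independent of $n$ and $w$, with the following property. If $U$ is $\Psi$-reversible and $g_1,\dots,g_w$ are 1-Lipschitz, then some $\Psi'$-reversible $V$ satisfies $|V_i(u)-g_i(U_i(u))|\le\eta$ for all $u$ and $i$.*

*Proof.* Products and scalar functions of vectors are read coordinatewise, and we suppress the coordinate index.

*Step 1: Smoothing.* For smooth $f$ put $[f]=\sup_{r\ge1}\|f^{(r)}\|_\infty$. Let $\chi$ be the probability density proportional to $(\sin(t/4)/t)^4$, and let $c_0=\int|t|\chi(t)\,dt$. Since $\chi$ has exponential type 1, Bernstein's inequality gives $\|\chi^{(r)}\|_1\le1$ for all $r$. Thus $[g*\chi]\le1$ and $|g*\chi-g|\le c_0$.

It suffices to obtain accuracy 1 when $[g]\le1$. This gives accuracy $1+c_0$ for every 1-Lipschitz $g$. We then apply that result to $\lambda U$ and $\lambda g(\cdot/\lambda)$ with $\lambda$ large, and divide by $\lambda$. From now on $[g]\le1$.

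*Step 2: Taylor operators.* Let $\partial$ denote differentiation, and define the commuting operators

$$S(t)f=f(\cdot+t),\qquad T_N(t)=\sum_{r=0}^N\frac{t^r\partial^r}{r!},\qquad R_N(t)=S(-t)T_N(t).$$

Then $R_N(0)$ is the identity, and $\frac{d}{dt}R_N(t)=-\frac{t^N}{N!}S(-t)\partial^{N+1}$. Put

$$e_N(t)=\frac{|t|^N}{N!}+\frac{|t|^{N+1}}{(N+1)!}.$$

For every $r\ge0$ it follows that

$$\|\partial^r(R_N(t)f-f)\|_\infty\le e_N(t)[f],\qquad \big\|\partial^r\tfrac d{dt}R_N(t)f\big\|_\infty\le e_N(t)[f]. \tag{6}$$

In particular $[R_N(t)f]\le(1+e_N(t))[f]$.

Say that a real random variable $\Delta$ has *size $v$* if $\|\Delta\|_{L^q}\le4\Psi(v)\sqrt{vq}$ for all $q\ge1$. Such variables arise as follows.

> $(*)$ Fix $y$ and $s\ge0$. For $v\ge s$ and $W\sim N(0,(v-s)I)$, call $U_v(y+W)$ a *copy of level $v$*. All copies have mean $U_s(y)$. By concentration, each coordinate of the difference of two copies of level at most $v$ has size $v$, whatever their joint law.

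If $\Delta$ has size $v$, then $\|\Delta^N/N!\|_{L^q}\le(4e\Psi(v)\sqrt{vq/N})^N$, which tends to zero as $N\to\infty$. So we can choose integers $N_k\ge1$, depending only on $\Psi$, such that every $\Delta$ of size $2^k$ satisfies

$$\|e_{N_k}(\Delta)\|_{L^{q_k}}\le\varepsilon_k,\qquad q_k=2^{k+2},\quad\varepsilon_k=\frac{2^{-k-1}}{\Psi(2^k)}\qquad(k\ge1).$$

Note that $\sum_k1/q_k=1/4$ and $\sum_k\varepsilon_k\le1/2$. Suppose each $\Delta_k$ has size $2^k$, and write $\mathcal E_k=e_{N_k}(\Delta_k)$. Hölder's inequality gives, for finite products,

$$\Big\|\prod_l(1+\mathcal E_l)\Big\|_{L^4}\le2,\qquad\Big\|\mathcal E_k\prod_{l\ne k}(1+\mathcal E_l)\Big\|_{L^4}\le2\varepsilon_k. \tag{7}$$

*Step 3: Definition of $V$.* Let $s_0=0$ and $s_k=2^k$ for $k\ge1$. Put

$$\xi_k=U_{s_k}(u+\sqrt{s_k}Z_k),\qquad\Delta_k=\xi_{k-1}-\xi_k,\qquad\mathcal R_k=R_{N_k}(\Delta_k),$$

and define

$$V^M(u)=E\,(\mathcal R_1\cdots\mathcal R_Mg)(\xi_0).$$

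By $(*)$ with $s=0$, each coordinate of $\Delta_k$ has size $2^k$. By (6) and (7), $|V^M-V^{M-1}|\le2\varepsilon_M$. Since $V^0=g(U)$, the maps $V^M$ converge uniformly to a map $V$ with $|V-g(U)|\le1$.

*Step 4: Extracting a common Gaussian.* Fix $s>0$. Let $j\ge1$ be least with $2^j\ge4s$, and put $m=N_1+\dots+N_j$ and $t=2ms$. For $M\ge j$ let $h=\mathcal R_{j+1}\cdots\mathcal R_Mg$. The shifts in $\mathcal R_1\cdots\mathcal R_j$ telescope, so

$$(\mathcal R_1\cdots\mathcal R_Mg)(\xi_0)=\big(T_{N_1}(\Delta_1)\cdots T_{N_j}(\Delta_j)h\big)(\xi_j).$$

Write $\Delta_k=(\xi_{k-1}-\xi_j)-(\xi_k-\xi_j)$ and expand. We get a finite linear combination, with coefficients depending only on $N_1,\dots,N_j$, of terms

$$\prod_{a=1}^r(\xi_{k_a}-\xi_j)\cdot h^{(r)}(\xi_j),\qquad0\le r\le m,\quad0\le k_a<j. \tag{8}$$

Consider one term. In its $a$-th factor, replace $\xi_{k_a}$ by

$$\zeta_a=U_{s_{k_a}+t}\big(u+\sqrt{s_{k_a}}Z_{k_a}+\sqrt tZ_a'\big).$$

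Given all the $Z_k$, the $\zeta_a$ are independent with means $\xi_{k_a}$. Hence the expectation of (8) is unchanged.

The independent vectors $\sqrt tZ'_1,\dots,\sqrt tZ'_r,\sqrt{s_j}Z_j,\dots,\sqrt{s_M}Z_M$ have variances $\nu_1,\nu_2,\dots$ with

$$\sum_a1/\nu_a\le m/t+2^{1-j}\le1/s.$$

By Cauchy–Schwarz, $\operatorname{diag}(\nu)-s\mathbf 1\mathbf 1^T$ is positive semidefinite. We may therefore represent these vectors as $\sqrt sZ+W_a$, with a single $Z$ independent of the jointly Gaussian $W_a$ and of $Z_0,\dots,Z_{j-1}$.

Every argument of $U_v$ now depends on $(u,Z)$ only through $y=u+\sqrt sZ$. So the expectation of (8) equals $P_sH^M(u)$, where

$$H^M(y)=E\varphi,\qquad\varphi=d_1\cdots d_r\,(\mathcal R_{j+1}\cdots\mathcal R_Mg)^{(r)}(\xi_j),\qquad d_a=\zeta_a-\xi_j, \tag{9}$$

and the expectation is taken with $y$ held fixed.

For every fixed $y$, each $\zeta_a$ and each $\xi_k$ with $k\ge j$ is a copy in the sense of $(*)$. Hence the coordinates of $d_a$ have size $\bar v=2^j+t$, and those of $\Delta_k$ have size $2^k$ for $k>j$. With $Q=\prod_a(1+|d_a|)$, Hölder's inequality gives

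$$\|Q\|_{L^4}\le\Lambda:=\big(1+8\Psi(\bar v)\sqrt{m\bar v}\big)^m,$$

uniformly in $y$.

*Step 5: The Lipschitz bound.* Regard $\varphi$ as a function of the scalar arguments $d_1,\dots,d_r,\xi_j,\Delta_{j+1},\dots,\Delta_M$. By (6), its partial derivatives in $d_a$ and in $\xi_j$ are at most $Q\prod_l(1+\mathcal E_l)$ in absolute value. Its partial derivative in $\Delta_k$ is at most $Q\,\mathcal E_k\prod_{l\ne k}(1+\mathcal E_l)$. By (7), their $L^2$ norms are at most $2\Lambda$ and $2\Lambda\varepsilon_k$, respectively.

As vector-valued functions of $y$, the arguments $d_a$, $\xi_j$, $\Delta_k$ have Lipschitz constants $2\Psi(\bar v)$, $\Psi(\bar v)$, $2\Psi(2^k)$. For any random vectors $\mathbf a,\mathbf b$ in $\mathbf R^w$,

$$\sum_i(E\,\mathbf a_i\mathbf b_i)^2\le\Big(\max_iE\,\mathbf a_i^2\Big)E\|\mathbf b\|^2. \tag{10}$$

Differentiate (9) along a unit vector; the moment bounds justify doing so under the expectation. Apply (10) to each term of the chain rule, with $\mathbf a$ a partial derivative of $\varphi$ and $\mathbf b$ the directional derivative of the corresponding argument. This gives

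$$\operatorname{Lip}(H^M)\le2\Lambda(2m+1)\Psi(\bar v)+4\Lambda\sum_k\varepsilon_k\Psi(2^k)\le4\Lambda(m+1)\Psi(\bar v).$$

The bound does not involve $M$, $n$ or $w$.

The Gaussian laws used for successive $M$ are consistent, so (6) and (7) also give $|H^{M+1}-H^M|\le2\Lambda\varepsilon_{M+1}$. Thus $H^M$ converges uniformly. Summing over the terms (8), we obtain a map $V_s$ with $P_sV_s=V$ and Lipschitz constant at most some $K(s)$ determined by $\Psi$ and $s$.

Finally, $V$ was defined without reference to $s$, and $V_s=P_{l-s}V_l$ for integers $l>s$. We may therefore take $\Psi'(s)=\max\{1,K(1),\dots,K(\lfloor s\rfloor+1)\}$. □

### C. Passing Through the Layers

*Proof of Theorem II.1.* Start from $V^{(0)}=0$. If $V^{(l-1)}$ is $\Psi$-reversible, then $W_lV^{(l-1)}(u)+C_lu+\beta_l$ is $B(\Psi+1)$-reversible, because $P_s$ fixes affine maps. Apply Lemma II.1 to this map and $g_l$, with accuracy $\eta'=\eta/(LB^L)$, and call the result $V^{(l)}$. Then

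$$\|V^{(l)}(u)-F^l(u)\|\le\eta'\sqrt w+B\|V^{(l-1)}(u)-F^{l-1}(u)\|.$$

Hence $\|V^{(L)}-F\|\le\eta\sqrt w$ everywhere. Take $G=V^{(L)}_s$. □

**Lemma II.2.** *For each $\delta>0$, a randomized algorithm computes $\hat G$ with $E\|\hat G-G(y)\|^2\le\delta^2w$, using $K'$ multiplications by the weight matrices and $K'(n+w)$ scalar operations, where $K'=K'(L,B,s,\eta,\delta)$. Drawing a normal variable, or evaluating a smoothed activation or one of its derivatives, counts as a scalar operation.*

*Proof.* Induct on the layers, for all $s$ and $\delta$ at once. In (9), fix a large $M$ and clip all $d_a,\Delta_k$ at a large constant. With or without clipping, $|\varphi-1_{\{r=0\}}g(\xi_j)|$ is bounded by a fixed polynomial in the $|d_a|,|\Delta_k|$. The moment bounds thus make the effect of clipping on $E\varphi$ uniformly small.

The clipped $\varphi$ is a Lipschitz function of boundedly many arguments, each of bounded variance. So a bounded number of Monte Carlo draws gives any prescribed mean squared error per coordinate. Errors in evaluating the maps $U_v$ of the preceding layer are amplified by at most a constant. □

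## III. Finding the Noise: Case $\sigma^2$ unknown, $x$ sparse

Let $(A,x)\in\mathcal C_n(\kappa)$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $Ce^{-n/C}$, where $C$ depends only on $\kappa$ and the stated accuracy parameters. For example, $\|Z\|\le2\sqrt n$ w.h.p.

### A. Normal Components Destroy Sparsity

Define

$$\Sigma=\Big\{Ab+e:\ \|b\|_0+\|e\|_0\le\big(1-\tfrac1{2\kappa}\big)n\Big\}\subset\mathbf R^n.$$

**Lemma III.1.** *There is $c_\kappa\in(0,1)$ such that for all $u$ and $t>0$,*

$$\Pr\{\operatorname{dist}(u+\sqrt tZ,\Sigma)\le c_\kappa\sqrt{tn}\}\le e^{-n}.$$

*Proof.* The set $\Sigma$ is a union of at most $2^{(\kappa+1)n}$ subspaces, each of codimension at least $d=\lceil n/(2\kappa)\rceil$. Project onto $d$ directions orthogonal to one of them. The projected density is at most $(2\pi t)^{-d/2}$, and a ball of radius $r$ has volume at most $(2\pi e/d)^{d/2}r^d$. For small $c_\kappa$, the probability for this subspace is thus at most $(2e\kappa c_\kappa^2)^{n/(4\kappa)}$. Take $c_\kappa$ small enough and sum over subspaces. □

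### B. A Network for Noiseless Recovery

Let $\mathrm{BP}(y,r)$ minimize $\|b\|_1$ subject to $\|y-Ab\|\le r\sqrt n$; set it to zero if the constraint is infeasible. By (2),

$$\|y-Ax\|\le r\sqrt n\ \Longrightarrow\ \|\mathrm{BP}(y,r)-x\|\le2\kappa r\sqrt n. \tag{11}$$

Given $b_0$ and $L$, let $\lambda=L^{-1/2}$ and define $D_L(u)=b_L$ by soft thresholding at level $\lambda$:

$$b_l=\mathrm{soft}_\lambda\big((I-A^TA)b_{l-1}+A^Tu\big).$$

This is an $L$-Lipschitz network of depth $L$ and gain 1. The starting point $b_0$ enters only through a bias.

**Lemma III.2.** *If $\|b_0-x\|\le6\kappa\sqrt n$, then $\|D_L(Ax)-x\|\le C_\kappa\sqrt{n/L}$.*

*Proof.* Let $J(b)=\frac12\|A(b-x)\|^2+\lambda\|b\|_1$. The proximal gradient inequality [21, Lemma 2.3] states that, for all $b$,

$$2\big(J(b_l)-J(b)\big)\le\|b_{l-1}-b\|^2-\|b_l-b\|^2.$$

Taking $b=b_{l-1}$ shows that $J(b_l)$ is nonincreasing. Now take $b=x$ and sum over $l$. With $h=b_L-x$ and $d=\|b_L\|_1-\|x\|_1$, we get

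$$\tfrac12\|Ah\|^2+\lambda d\le18\kappa^2\lambda^2n.$$

If $d\ge0$, then $\|Ah\|\le6\kappa\lambda\sqrt n$ and $d\le18\kappa^2\lambda n$, and (2) gives the claim. If $d<0$, then (2) gives $\|h\|\le\kappa\|Ah\|$, so $-d\le\sqrt p\,\|h\|\le\kappa^{3/2}\sqrt n\|Ah\|$. The display then yields $\|Ah\|=O_\kappa(\lambda\sqrt n)$. □

### C. Identifiability of the Noise Level

Suppose first that $\sigma\le1$. Fix $\theta\in(0,1]$, draw $Z'$, and form

$$Y^+=Y+\sqrt\theta Z',\qquad Y_s^-=Y-(s/\sqrt\theta)Z',\qquad b_0=\mathrm{BP}(Y^+,3). \tag{12}$$

By (11), $\|b_0-x\|\le6\kappa\sqrt n$ w.h.p.

For the analysis, realize $\sigma Z$ as the value $\mathcal B(\sigma^2)$ of a Brownian motion. For $s\le\sigma^2$ put

$$\mu_s=Ax+\mathcal B(\sigma^2-s).$$

This is the observation with variance $s$ removed. The Gaussian vectors $Y^+-\mu_s$ and $Y_s^--\mu_s$ are uncorrelated, and are independent of $\mu_s$. Therefore

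$$Y^-_s\mid(\mu_s,Y^+)\ \sim\ N\big(\mu_s,(s+s^2/\theta)I\big). \tag{13}$$

The variance in (13) is known, even though $\sigma$ is not.

**Lemma III.3.** *For $\alpha,\theta\in(0,1]$ there is an estimator $\hat s$, with values in a finite grid depending only on $\kappa$ and $\alpha$, such that $\sigma^2-\alpha\le\hat s\le\sigma^2$ w.h.p. whenever $\sigma\le1$.*

*Proof.* Let $a=c_\kappa\sqrt{\alpha/(4\kappa)}$. For $L$ and a mesh $\gamma$ to be chosen, put

$$\Phi(u)=\big(D_L(u),\,u-AD_L(u)\big),\qquad\Gamma(u)=\frac1n\sum_{i=1}^{p+n}\min\{|\Phi_i(u)|,a\}.$$

The summands are the outputs of a network of depth $L+1$, gain 2 and width $p+n\le2\kappa n$. For each $s\in\gamma\mathbf Z\cap[0,1]$, apply Theorem II.1 to this network with variance $s+s^2/\theta$ and $\eta=a/(32\kappa^2)$. Let $\hat\Gamma_s=n^{-1}\sum_iG_i(Y_s^-)$.

By (13) and (5), with $t$ a small multiple of $\sqrt n$, w.h.p.

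$$|\hat\Gamma_s-\Gamma(\mu_s)|\le\frac a{8\kappa}\quad\text{for all grid points } s\le\sigma^2. \tag{14}$$

Call $s$ *accepted* if $\hat\Gamma_s\le a(1-\frac3{4\kappa})$. Let $\hat s$ be the smallest accepted grid point, or zero if there is none.

Let $s_*$ be the last grid point not exceeding $\sigma^2$. The map $\Phi$ is $(2L+1)$-Lipschitz, so by Lemma III.2, w.h.p.

$$\|\Phi(\mu_{s_*})-(x,0)\|\le2C_\kappa\sqrt{n/L}+2(2L+1)\sqrt{\gamma n}.$$

Choose $L$ large, and then $\gamma$ small, so that the $\ell_1$ norm of this difference is at most $an/(8\kappa)$. Since $\|x\|_0\le(1-1/\kappa)n$, we get $\Gamma(\mu_{s_*})\le a(1-\frac7{8\kappa})$. By (14), $s_*$ is accepted. Thus $\hat s\le\sigma^2$.

Conversely, let $s\le\sigma^2$ be accepted. By (14), at most $(1-\frac1{2\kappa})n$ entries of $\Phi(\mu_s)$ have magnitude at least $a$. We have $\mu_s=[A\ \ I]\,\Phi(\mu_s)$ and $\|[A\ \ I]\|\le\sqrt2$. Deleting the smaller entries therefore shows that

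$$\operatorname{dist}(\mu_s,\Sigma)\le2a\sqrt{\kappa n}=c_\kappa\sqrt{\alpha n}.$$

By Lemma III.1, w.h.p. this inequality fails at every grid point with $\sigma^2-s>\alpha$. □

In short, we look for the largest normal component of a single vector, approaching it from below. We now drop the assumption $\sigma\le1$.

**Theorem III.1.** *For every $\kappa$ and $\alpha\in(0,1)$ there are an estimator $\hat\sigma^2$ and a constant $C$ such that, for all $(A,x)\in\mathcal C_n(\kappa)$ and all $\sigma>0$,*

$$\Pr\{(1-\alpha)\sigma^2\le\hat\sigma^2\le\sigma^2\}\ge1-Ce^{-n/C}.$$

*Proof.* Let $H$ keep the $\lfloor(1-1/\kappa)n\rfloor$ largest entries of a vector. Call $r\in2^{\mathbf Z}$ *admissible* if

$$\|Y-AH(\mathrm{BP}(Y,r))\|\le3\kappa r\sqrt n.$$

Every $r\ge\|Y\|/\sqrt n$ is admissible. Descend from there, and let $\hat r$ be the last admissible value before the first failure.

For every $b$ we have $\|b-H(b)\|\le\|b-x\|$. So by (11), w.h.p. all $r\ge2\sigma$ are admissible. By Lemma III.1, w.h.p. no $r\le c_\kappa\sigma/(3\kappa)$ is admissible. Hence $\rho=3\kappa\hat r/c_\kappa$ lies in $[\sigma,12\kappa\sigma/c_\kappa]$.

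Apply Lemma III.3 to $Y/\rho$, with $\theta=1$ and accuracy $\alpha(c_\kappa/12\kappa)^2$, and set $\hat\sigma^2=\rho^2\hat s$. The class $\mathcal C_n(\kappa)$ is invariant under scaling of $x$. The interval above contains boundedly many possible values of $\rho$, so a union bound accounts for the dependence of $\rho$ on the data. □

Remarks

- Letting $\alpha\to0$ slowly proves (3). The classes increase with $\kappa$, so we may also let $\kappa\to\infty$ slowly. The resulting estimator uses nothing but $(A,Y)$ and is uniformly consistent on each class.
- For fixed $\kappa$ and $\alpha$, Lemma II.2 and Markov's inequality reduce the cost to the $\ell_1$ programs, a bounded number of multiplications by $A$ and $A^T$, and $O(n)$ scalar operations. This adds an arbitrarily small constant to the failure probability.

### D. Other Signal Classes

Sparsity can be replaced by the mere possibility of denoising with networks.

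**Theorem III.2.** *Let $\Theta_n\subset\mathbf R^n$ and $\gamma\in(0,1)$. Suppose that for arbitrarily small $\tau>0$ there are networks, with depth, gain and width$/n$ bounded in $n$, whose first $n$ outputs $D$ satisfy*

$$\sup_{u\in\Theta_n}E\|D(u+\tau Z)-u\|^2\le(1-\gamma)\tau^2n. \tag{15}$$

*Then $\sigma^2$ can be estimated consistently from $u+\sigma Z$, uniformly over $u\in\Theta_n$ and $\sigma\le1$.*

*Proof.* Let $\zeta\sim N(0,1)$, and choose $R$ with $E\min(\zeta^2,R^2)\ge1-\gamma/4$. For small $\tau$, the loss $\ell(z)=\min(z^2,R^2\tau^2)$ is 1-Lipschitz. Draw $Z'$ and put

$$\Gamma(y)=n^{-1}\sum_i\ell\big(D_i(y+\tau Z')-y_i\big).$$

Given $Z'$, this is an average of network outputs. Define $\mu_s$ as before, with $u$ in place of $Ax$, and let $m(t)=E\,\Gamma(u+\sqrt tZ)$. By (5) we can estimate $\Gamma(\mu_s)$, which concentrates around $m(\sigma^2-s)$. So, with probability tending to one uniformly, we can estimate $m(\sigma^2-s)$ to within $\gamma\tau^2/8$ at all points $s\le\sigma^2$ of a fixed grid.

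Let $\hat s$ be the first grid point at which the estimate is at most $(1-3\gamma/4)\tau^2$. By (15) and the Lipschitz property, $m(t)\le(1-\gamma)\tau^2+O(\sqrt t)$. Hence $\hat s\le\sigma^2$ if the grid is fine enough.

Given $u+\sqrt tZ+\tau Z'$, each coordinate of $u+\sqrt tZ$ is normal with variance $v=t\tau^2/(t+\tau^2)$. Its expected loss $\ell$ is minimized at its mean, so $m(t)\ge(1-\gamma/4)v$. At $t=\sigma^2-\hat s$ we also have $m(t)\le(1-\gamma/2)\tau^2$. Together these give $t\le4\tau^2/\gamma$. Now let $\tau\to0$ slowly. □

The restriction on the form of the denoiser cannot be dropped.

**Lemma III.4.** *For large $n$ there are sets $\Theta_n$ on which the nearest-point rule satisfies (15) with $\gamma=1/2$ for every $\tau$, but over which $\sigma^2$ has no uniformly consistent estimator.*

*Proof.* Take $\Theta_n=\{0,u_1,\dots,u_N\}$ with $N=\lceil e^{n/20}\rceil$. The error of the nearest-point rule is at most $2\tau$ times the positive part of a maximum of $N$ standard normal variables. Its risk is thus at most $8\tau^2(\log N+1)\le\tau^2n/2$.

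We now use the standard soft-covering argument. Draw the $u_j$ independently from $N(0,I/50)$. The expected $\chi^2$ divergence of $N^{-1}\sum_jN(u_j,I/2)$ from $N(0,13I/25)$ is $((26/25)^n-1)/N\to0$. For some choice of the $u_j$, therefore, no test separates $\sigma^2=1/2$ from $\sigma^2=13/25$. □

## IV. The Complete Method

Assume $\sigma\le1$; by scaling, any known upper bound serves equally well. Fix $\alpha\in(0,1]$ and a list of measurable decoders $h_1,\dots,h_N:\mathbf R^n\to\mathbf R^p$. The procedure has four steps.

- *Splitting.* Form $Y^+$, $Y^-_s$ and $b_0$ as in (12), with $\theta=\alpha$.
- *Noise Level.* Choose $L$ with $C_\kappa L^{-1/2}\le\alpha/4$. Compute $\hat s$ by Lemma III.3 with accuracy $\alpha'=(\alpha/8L)^2$.
- *Deconvolved Decoder.* Let $G_s$ be given by Theorem II.1 for the network $D_L$, the variance $s+s^2/\theta$, and $\eta=\alpha/(4\sqrt\kappa)$. Put $\tilde x=G_{\hat s}(Y^-_{\hat s})$.
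- *Selection.* Project each $h_j(Y^+)$ onto the ball of radius $6\kappa\sqrt n$ about $b_0$, obtaining $\bar h_j$. Let $\hat x$ be the $\bar h_j$ nearest to $\tilde x$.

The vector $\tilde x$ is very noisy. It is useful because it is almost unbiased for $x$, even in the null space of $A$, where Stein's risk estimate gives no information.

**Theorem IV.1.** *There is $C=C(\kappa,\alpha)$ such that for all $(A,x)\in\mathcal C_n(\kappa)$, $\sigma\le1$ and $N\le e^{n/C}$, each of the following holds with probability at least $1-Ce^{-n/C}$.*

*(a) For any given functions $\omega_1,\dots,\omega_N$ of $Y^+$ with values in $\mathbf R^p$,*

$$|\langle\omega_j,\tilde x-x\rangle|\le\alpha\sqrt n\,\|\omega_j\|\quad\text{for all }j.$$

*(b)* $\ \|\hat x-x\|^2\le\min_j\|h_j(Y^+)-x\|^2+24\kappa\alpha n$.

**Theorem IV.2.** *For every $\kappa$ there are a sequence $\delta_n\to0$ and randomized decoders $\hat x=\hat x(A,Y)$ with the following property. If $p\le\kappa n$, $\|A\|\le1$, $\sigma\le1$, and $X$ is exchangeable with $\|X\|^2\le n\log n$, then*

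$$n^{-1}E\|\hat x-X\|^2\le\mathrm{MMSE}(\sigma^2+\delta_n)+\delta_n+4\log n\cdot\Pr\{(A,X)\notin\mathcal C_n(\kappa)\}.$$

- This proves (4). The sequence $\delta_n$ does not depend on the matrix, the prior or the noise level.
- The shift in the noise level matters only near phase transitions. Since MMSE is nondecreasing,

$$\int_0^1[\mathrm{MMSE}(v+\delta_n)-\mathrm{MMSE}(v)]\,dv\le\delta_nE\|X\|^2/n.$$

- Let the $X_i$ be iid from a fixed law of finite variance with $\Pr\{X_i\ne0\}=\varepsilon$. Suppose $(A,x)\in\mathcal C_n(\kappa)$ for all $\varepsilon'p$-sparse $x$, where $\varepsilon'>\varepsilon$. Then the risk is at most $\mathrm{MMSE}(\sigma^2+o(1))+o(1)$. To see this, condition on $\|X\|^2\le n\log n$. The decoder below has $\|\hat x\|^2\le n\log n$, so the complementary event contributes $o(1)$ by uniform integrability.

*Proof of Theorem IV.1.* Fix a grid point $s\in[\sigma^2-\alpha',\sigma^2]$. By Lemma III.2, w.h.p.

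$$\|D_L(\mu_s)-x\|\le C_\kappa\sqrt{n/L}+2L\sqrt{\alpha'n}\le\alpha\sqrt n/2.$$

Condition on $(\mu_s,Y^+)$, which fixes both the network and the $\omega_j$. By (13) and (5),

$$|\langle\omega_j,G_s(Y_s^-)-D_L(\mu_s)\rangle|\le\alpha\sqrt n\,\|\omega_j\|/2,$$

except with probability $2e^{-cn}$, where $c=c(\kappa,\alpha)>0$. Take a union bound over $j$ and over these grid points. By Lemma III.3, $\hat s$ is w.h.p. one of them. This proves (a).

For (b), note that w.h.p. $x$ lies in the ball about $b_0$, so projection does not increase any error. By the choice of $\hat x$, for every $j$,

$$\|\hat x-x\|^2-\|\bar h_j-x\|^2\le2\langle\hat x-\bar h_j,\tilde x-x\rangle.$$

Apply (a) to the vectors $\omega_j=\bar h_j-b_0$. The right side is then at most $24\kappa\alpha n$. □

*Proof of Theorem IV.2.* It suffices to consider large $n$. Let $\alpha\to0$ so slowly that $\alpha\ge1/\log n$ and $C(\kappa,\alpha)\le\log n$.

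Consider vectors $z\in n^{-3/5}\mathbf Z^p$ with $\|z\|^2\le n\log n$, up to permutation, and variances $v\in\{1/n,2/n,\dots,2\}$. Let $h_{z,v}$ be the posterior mean in model (1) when the noise variance is $v$ and the signal is a uniformly random permutation of $z$.

We count this list. The integer vector $n^{3/5}z$ has $\ell_1$ norm at most $n^{1.7}$. Up to permutation it is determined by two integer partitions, one for each sign. An integer $m$ has at most $e^{\pi\sqrt{2m/3}}$ partitions, so the list has $\exp(O(n^{0.85}))$ members. Theorem IV.1 therefore applies.

Run the procedure with this list, and project its output onto the ball of radius $\sqrt{n\log n}$ about zero. All losses are now at most $4n\log n$. Hence

$$E\|\hat x-X\|^2\le E\min_{z,v}\|h_{z,v}(Y^+)-X\|^2+4n\log n\cdot\Pr\{(A,X)\notin\mathcal C_n(\kappa)\}+o(n). \tag{16}$$

Condition on the multiset of entries of $X$. Then $X$ is uniform over its permutations. Let $h^*(Y^+)$ be the posterior mean in this conditional model, whose noise variance is $v_0=\sigma^2+\alpha$. Round each entry of $X$ toward zero on the grid $n^{-3/5}\mathbf Z$. The result $X'$ is a uniformly random permutation of some $z$ in the list. Choose $v$ in the list with $|v-v_0|\le1/n$.

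We have $\|X-X'\|=O(n^{-1/10})$ and $v_0\ge1/\log n$. By Pinsker's inequality, the total variation distance between $N(AX,v_0I)$ and $N(AX',vI)$ is $O(n^{-1/10}\log n)$. Therefore every decoder of norm at most $\sqrt{n\log n}$ has the same risk, up to $o(n)$, in the true and the rounded models. This applies to both $h^*$ and $h_{z,v}$.

Since $h_{z,v}$ is optimal in the rounded model, its true conditional risk exceeds that of $h^*$ by $o(n)$ at most. Averaged over multisets, the risk of $h^*$ is at most $n\,\mathrm{MMSE}(\sigma^2+\alpha)$, because $h^*$ uses additional information. Insert this in (16). Every $o(n)$ term depends only on $\kappa$, which proves the theorem. □
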